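# Sharp Smoothness Thresholds for the Metricity of MMD-Regularized Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced optimal transport with maximum mean discrepancy penalties (MMD-UOT) was proposed as a metric that combines Wasserstein geometry with the sample efficiency of MMD. We ask how much of the triangle inequality it actually satisfies. With the Euclidean cost on $\mathbb R^d$, the exact inequality fails for every Matérn kernel once the penalty weight $\lambda$ is large. Our main result decides when it survives up to a constant. For the Matérn kernel of Sobolev order $r$, MMD-UOT is equivalent to a metric, uniformly in $\lambda$, if and only if $r<9/2$ when $d=1$, or $r<3$ when $d\ge2$. In that range a Kantorovich–Rubinstein formula holds up to a constant factor. In particular, the Laplace kernel gives a metric up to constants for $d\le4$, while for $d\ge5$ it satisfies no relaxed triangle inequality at any $\lambda$. For the Gaussian kernel the inequality fails by a factor $\lambda^{1-o(1)}$, nearly the largest possible. The positive result rests on a sandwich theorem that controls a Sobolev norm and a Lipschitz constant simultaneously.

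## 1 Introduction

Unbalanced optimal transport (UOT) replaces the marginal constraints of optimal transport by penalties. With a metric cost and total variation penalties, the optimal value is again a metric (Piccoli & Rossi, 2014). Manupriya et al. (2024) use MMD penalties instead and obtain a quantity that can be estimated at a dimension-free rate. They derive a dual problem with two potentials, each in a ball of a reproducing kernel Hilbert space (RKHS). Their Corollary 4.2 then merges the two potentials into one. It concludes that MMD-UOT is the integral probability metric (IPM) generated by the 1-Lipschitz functions in that ball.

The merging step replaces a potential by a $c$-transform, which need not stay in the RKHS ball, and we show that the conclusion is false in general. This leaves three questions.

- Can the potentials still be merged at the price of a constant factor?
- If not, does MMD-UOT at least satisfy a relaxed triangle inequality?
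- How do the answers depend on the kernel and the dimension?

The constants should not depend on $\lambda$, because MMD-UOT acquires its transport geometry as $\lambda$ grows.

We answer these questions for the whole Matérn family and for the Gaussian kernel (Table 1). Our contributions are as follows.

- We prove that MMD-UOT is within a constant factor of the proposed IPM when the Sobolev order is below
$$r_d=\begin{cases}9/2,&d=1,\\ 3,&d\ge2.\end{cases}$$
The constant is independent of the measures, of $\lambda$ and of the bandwidth.
- We prove that at and above $r_d$, even a relaxed triangle inequality cannot hold uniformly in $\lambda$.
- We prove a sandwich theorem for Sobolev functions in its exact range of smoothness.

All proofs are in the appendices.

**Table 1.** The best constant $T(\lambda)$ in the triangle inequality for MMD-UOT.

| Kernel | $T(\lambda)$ |
|---|---|
| Matérn, any $r>d/2$ | greater than 1 for all large $\lambda$ |
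| Matérn, $r<r_d$ | bounded in $\lambda$ |
| Matérn, $r\ge r_d$ | unbounded in $\lambda$ |
| Matérn, $3\le r<1+d/2$ | infinite for every $\lambda$ |
| Gaussian | $\lambda^{1-o(1)}$ as $\lambda\to\infty$ |

## 2 Preliminaries

**Notation.** Measures are finite, non-negative Borel measures on $\mathbb R^d$. A plan $\pi$ is such a measure on $\mathbb R^d\times\mathbb R^d$, with marginals $\pi_1,\pi_2$. We write $B_R$ for the closed ball of radius $R$ about the origin, and $W_1$ for the optimal transport cost between measures of equal mass under the cost $|x-y|$.

**Maximum Mean Discrepancy.** For a bounded kernel with RKHS $\mathcal H$,
$$\mathrm{MMD}(s,t)=\sup_{\|f\|_{\mathcal H}\le1}\int f\,d(s-t).$$

**Matérn kernels.** With the unitary Fourier transform, put
$$\|f\|_r^2=\int(1+|\omega|^2)^r|\hat f|^2,\qquad |f|_r^2=\int|\omega|^{2r}|\hat f|^2 .$$
For $r>d/2$, the Matérn kernel of order $r$ is the reproducing kernel of the Sobolev space $(H^r,\|\cdot\|_r)$. Its usual smoothness parameter is $r-d/2$. The order $r=(d+1)/2$ gives a multiple of the Laplace kernel $e^{-|x-y|}$. Changing the amplitude or bandwidth amounts to rescaling space and $\lambda$.

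**MMD-UOT.** For $\lambda>0$, let
$$\mathcal U_\lambda(s,t)=\inf_\pi\int|x-y|\,d\pi+\lambda\,\mathrm{MMD}(\pi_1,s)+\lambda\,\mathrm{MMD}(\pi_2,t).$$
Call a pair $(f,g)$ *separated* if $f\le h\le g$ for some 1-Lipschitz $h$. Equivalently, $f(x)-g(y)\le|x-y|$ for all $x,y$. The duality theorem of Manupriya et al. also holds on $\mathbb R^d$ (Appendix A.1) and reads
$$\mathcal U_\lambda(s,t)=\sup\Big\{\int f\,ds-\int g\,dt:\ (f,g)\text{ separated},\ \|f\|_{\mathcal H},\|g\|_{\mathcal H}\le\lambda\Big\}.\tag{1}$$
Requiring $f=g$ gives the IPM
$$\mathcal V_\lambda(s,t)=\sup\Big\{\int v\,d(s-t):\ \operatorname{Lip}v\le1,\ \|v\|_{\mathcal H}\le\lambda\Big\}\le\mathcal U_\lambda(s,t).$$
For our kernels $\mathcal V_\lambda$ is a metric, since the Lipschitz members of $\mathcal H$ separate measures.

**Two constants.** Let $D(\lambda)\in[1,\infty]$ be the least constant with $\mathcal U_\lambda\le D(\lambda)\mathcal V_\lambda$ on all measures. Let $T(\lambda)\in[1,\infty]$ be the least constant with
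$$\mathcal U_\lambda(s,t)\le T(\lambda)\big(\mathcal U_\lambda(s,s')+\mathcal U_\lambda(s',t)\big)$$
on probability measures. Clearly $T(\lambda)\le D(\lambda)$.

## 3 Related Work

Metric properties of UOT are well understood for penalties that act pointwise on densities. Piccoli & Rossi (2016) identify the total variation case with the flat metric. Liero et al. (2018) treat entropic penalties, and Schmitzer & Wirth (2019) develop a general theory of $W_1$ type. MMD is not a penalty of this kind.

For MMD penalties, the closest work is Manupriya et al. (2024). Lakshmanan & Pichler (2023) compare MMD with divergence-penalized UOT. Caucheteux et al. (2026) use duals of MMD- and IPM-penalized transport in generative modeling. We know of no earlier comparison of $\mathcal U_\lambda$ with a metric that is uniform in $\lambda$, apart from the identity disproved here.

Our sandwich theorem is a relative of Ilmanen's lemma, which inserts a $C^{1,1}$ function between a semiconvex and a semiconcave one (see Fathi & Zavidovique, 2010). It is also related to the smooth selection problems of Fefferman et al. (2016). Those results control supremum norms of derivatives, whereas we need an integral norm and a Lipschitz constant together.

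The proof borrows several ideas. Lemma B1 is a Whitney-type smoothing. The scalar case of Lemma B2 has the same mechanism and exponent as the boundedness of $f\mapsto|f|$ on $H^\sigma$ for $0<\sigma<3/2$ (Bourdaud & Meyer, 1991; Oswald, 1992). The gluing in Appendix B.6 is inspired by the scale-by-scale construction of Bourgain & Brezis (2003) and by the smooth truncation of potentials (Adams & Hedberg, 1996).

## 4 Metricity of MMD-UOT up to Constants

We first note that $\mathcal V_\lambda$ is the right metric to compare with.

**Proposition 4.1. (Largest metric)** *Every metric on measures that is at most $\mathcal U_\lambda$ is at most $\mathcal V_\lambda$. Hence $D(\lambda)$ is the least distortion between $\mathcal U_\lambda$ and any metric.*

The proof is in Appendix B.1. The next result, proved in Appendix B.2, shows that some distortion is unavoidable.

**Theorem 4.2. (Non-metricity)** *For every Matérn kernel, $\liminf_{\lambda\to\infty}T(\lambda)\ge2^{1/(d+2)}$.*

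Our main theorem decides when the distortion is bounded.

**Theorem 4.3. (Sharp threshold)** *Consider the Matérn kernel of order $r>d/2$.*

1. *If $r<r_d$, there is $C=C(d,r)$ such that, for all $\lambda>0$ and all measures $s,t$,*
$$\mathcal V_\lambda(s,t)\le\mathcal U_\lambda(s,t)\le C\,\mathcal V_\lambda(s,t).$$
2. *If $r\ge r_d$, then $\sup_\lambda T(\lambda)=\infty$.*
3. *If $3\le r<1+d/2$, then $T(\lambda)=\infty$ for every $\lambda>0$.*

Part 1 follows from Theorem 4.8 below. Parts 2 and 3 are proved in Appendix B.7. Taking $r=(d+1)/2$ gives the following.

**Corollary 4.4. (Laplace kernel)** *For $d\le4$, Laplace-kernel MMD-UOT is equivalent to a metric, uniformly in $\lambda$. For $d\ge5$, it satisfies no relaxed triangle inequality at any $\lambda$.*

Likewise, uniform equivalence holds for the Matérn-3/2 kernel exactly when $d\le2$, and for the Matérn-5/2 kernel exactly when $d=1$. It holds for no Matérn kernel when $d\ge6$. The Gaussian kernel is treated in Appendix B.8.

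**Theorem 4.5. (Gaussian kernel)** *For the kernel $e^{-|x-y|^2/2}$ and every $\epsilon>0$, there is $c=c(d,\epsilon)>0$ with*
$$c\lambda^{1-\epsilon}\le T(\lambda)\le D(\lambda)\le\lambda\qquad(\lambda\ge1).$$

**Remark 4.6.** Manupriya et al. work on a compact domain. Each of our violations bounds the right side of the triangle inequality using compactly supported plans. Confining plans to a large ball preserves these bounds and can only increase the left side. So each violation also occurs on a compact domain.

**Remark 4.7.** Their sample complexity bound (Corollary 4.6 there) is unaffected. The definition directly gives $|\mathcal U_\lambda(s,t)-\mathcal U_\lambda(s',t')|\le\lambda\,\mathrm{MMD}(s,s')+\lambda\,\mathrm{MMD}(t,t')$.

### 4.1 Merging the Two Potentials

**Theorem 4.8. (Sandwich)** *Let $d/2<r<r_d$. For every separated pair $f,g\in H^r$ there is $v\in H^r$ with*
$$f\le v\le g,\qquad \operatorname{Lip}v\le C,\qquad \|v\|_r\le C(\|f\|_r+\|g\|_r),$$
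*where $C=C(d,r)$.*

Since $\int f\,ds-\int g\,dt\le\int v\,d(s-t)$, this and (1) give Theorem 4.3(1). By Theorem 4.3(2), the sandwich statement is false for $r\ge r_d$. The proof occupies Appendices B.3–B.6.

### 4.2 Origin of the Thresholds

Here is the picture behind the proof. Where $f$ and $g$ nearly meet, $f$ may have a sharp ridge and $g$ a sharp valley. A ridge and a parallel valley can always be separated by a smooth function of bounded slope.

For $d\ge2$ the obstruction is a ridge that crosses a valley at a small angle. Quadratic polynomials in two variables produce such a crossing. They can be cut off at arbitrarily small cost in $|\cdot|_r$ once $r\ge2+2/2=3$. On the line there are no crossings, and the first obstruction is two ridges interlaced with two valleys. That requires quartics and gives $4+1/2=9/2$.

Below these orders, an inequality of Hardy type shows that obstructions are rare enough to be paid for by $\|f\|_r+\|g\|_r$.

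## 5 Conclusion

For Matérn kernels, MMD-UOT is uniformly equivalent to a metric exactly when $r<r_d$, and the metric is then the one proposed by Manupriya et al. For smoother kernels, arguments that need a triangle inequality can use $\mathcal V_\lambda$, which has the convex primal form (2) below. Our positive result allows plans on all of $\mathbb R^d$. We have not determined the thresholds for plans confined to a domain with boundary.

## A Preliminaries

Unless stated otherwise, $C$ and the constants in $\lesssim$ depend only on $d$ and $r$.

### A.1 Dual Formulas

We use the following minimax theorem (see Sion, 1958). If $A$ is compact and convex, $B$ is convex, and $\Phi:A\times B\to\mathbb R$ is affine in each variable and continuous in the first, then $\inf_B\max_A\Phi=\max_A\inf_B\Phi$.

Take for $A$ an RKHS ball, or a product of two, with the weak topology, and for $B$ the plans of finite cost. For continuous $\phi$, $\inf_\pi\int\phi\,d\pi$ is $0$ if $\phi\ge0$ and $-\infty$ otherwise. This gives (1), and also
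$$\mathcal V_\lambda(s,t)=\inf_\pi\int|x-y|\,d\pi+\lambda\,\mathrm{MMD}(s+\pi_2,\,t+\pi_1).\tag{2}$$

For compactly supported $s,t$ of equal mass, define
$$\mathcal Z_\lambda(s,t)=\inf_{s',t'}W_1(s,s')+\lambda\,\mathrm{MMD}(s',t')+W_1(t',t),$$
over compactly supported $s',t'$ of the same mass. The first term bounds $\mathcal U_\lambda(s,s')$, and the other two bound $\mathcal U_\lambda(s',t)$. By homogeneity in the mass,
$$T(\lambda)\ge\mathcal U_\lambda(s,t)/\mathcal Z_\lambda(s,t).\tag{3}$$
The minimax theorem, applied to the two couplings, gives
$$\mathcal Z_\lambda(s,t)=\max_{\|u\|_{\mathcal H}\le\lambda}\int F_u\,ds-\int G_u\,dt,\tag{4}$$
where $F_u(x)=\inf_y\{u(y)+|x-y|\}$ and $G_u(x)=\sup_y\{u(y)-|x-y|\}$. These are 1-Lipschitz and satisfy $F_u\le u\le G_u$.

### A.2 Dyadic Estimates

The dilation $w^\ell=\ell w(\cdot/\ell)$ preserves Lipschitz constants, and
$$\|w^\ell\|_r^2=\ell^{d+2-2r}\int(\ell^2+|\omega|^2)^r|\hat w|^2,\qquad |w^\ell|_r^2=\ell^{d+2-2r}|w|_r^2.\tag{5}$$
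In particular, $\|w^\ell\|_r\le2|w^\ell|_r$ for small $\ell$.

Fix an integer $n>r$. Fix a radial Schwartz function $\varphi$ whose Fourier multiplier is 1 on $B_1$ and 0 outside $B_2$. Put $f_j=2^{jd}\varphi(2^j\cdot)*f$ for $j\ge0$, with $f_{-1}=0$ and $f_\infty=f$. Write
$$\langle w\rangle_j(x)=\max_{0\le k\le n}2^{-jk}|\nabla^kw(x)|.$$

An *envelope* is a sequence $\beta=(\beta_j)_{j\ge0}$ of non-negative continuous functions, with the convention $\beta_{-1}=0$. Set
$$\beta_j^*(x)=\sup_{|y-x|\le2^{-j}}\beta_j(y),\qquad[\beta]_\sigma^2=\sum_j4^{j\sigma}\|\beta_j^*\|_{L^2}^2,\qquad[\beta]=[\beta]_{r-1}.$$
Shifting the index by one, or taking suprema over balls of radius $C2^{-j}$, increases $[\beta]_\sigma$ by at most a constant factor. We use four standard facts.

**(E1)** If $2^j\langle w_j\rangle_j\le\beta_j$ for all $j$, then $\sum_jw_j$ converges in $H^r$, hence uniformly, and has norm $\lesssim[\beta]$.

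Indeed, the $i$-th dyadic frequency block of $w_j$ has $L^2$ norm $\lesssim\min(1,2^{(j-i)n})2^{-j}\|\beta_j\|_{L^2}$. Young's inequality for sequences applies because $0<r<n$.

**(E2)** The envelope
$$\alpha_j[f]=2^j\big(|f-f_j|+\langle f_j-f_{j-1}\rangle_j+2^{-jn}|\nabla^nf_j|\big)$$
satisfies $[\alpha[f]]\lesssim\|f\|_r$.

To see this, recall the Plancherel–Pólya inequality (Triebel, 1983, Chapter 1). If $w$ has spectrum in $B_{2^{i+1}}$, then $\sum_Q\sup_Q|w|^2\lesssim2^{id}\|w\|_{L^2}^2$, summed over dyadic cubes of side $2^{-i}$. With $c_i=2^{ir}\|f_i-f_{i-1}\|_{L^2}$, it gives
$$2^{j(r-1)}\|\alpha_j[f]^*\|_{L^2}\lesssim\sum_{i>j}2^{(i-j)(d/2-r)}c_i+\sum_{i\le j}2^{(i-j)(n-r)}c_i .$$
Now use Young's inequality and $\|c\|_{\ell^2}\lesssim\|f\|_r$.

**(E3)** Mollifying $\min(1,\beta_j^*)$ at radius $2^{-j}$ gives a *smooth majorant* $b$ of $\beta_j$. It satisfies $\min(1,\beta_j)\le b\le1$ and $\langle b\rangle_j\lesssim\min(1,\beta_j^{**})$.

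**(E4)** If $\rho:\mathbb R^d\to[0,1]$ is 4-Lipschitz, there are smooth $\chi_j$ with values in $[0,1]$ and $\langle\chi_j\rangle_j\lesssim1$, equal to 1 on $\{\rho\le2^{-j}\}$ and supported in $\{\rho<2^{1-j}\}$. We write $J(x)=\sup\{j\ge0:\rho(x)\le2^{-j}\}$.

## B Proofs

### B.1 Proof of Proposition 4.1

Fix a plan $\pi$ and put $s_i=(1-i/N)s+(i/N)t+\pi_1/N$ for $0\le i\le N$. Between $s_i$ and $s_{i+1}$, use $\pi/N$ plus the diagonal plan of $s_i-\pi_1/N$. Its objective is $1/N$ times the objective of $\pi$ in (2). Diagonal plans also give $\mathcal U_\lambda(s,s_0)+\mathcal U_\lambda(s_N,t)=O(1/N)$. Apply the triangle inequality of the given metric along this chain, let $N\to\infty$, and minimize over $\pi$. ∎

### B.2 Proof of Theorem 4.2

Let $\gamma=\|(1-|x|)_+\|_{L^2}$, and take $s=\delta_0$, $t=\delta_z$. For $u$ in (4), put $A_1=F_u(0)_+$ and $A_2=(-G_u(z))_+$. The positive and negative parts of $u$ dominate cones of slope one and heights $A_1$ and $A_2$. Thus $\gamma^2(A_1^{d+2}+A_2^{d+2})\le\|u\|_{L^2}^2\le\lambda^2$, and
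$$\mathcal Z_\lambda(s,t)\le2\big(\lambda^2/2\gamma^2\big)^{1/(d+2)}.$$

Fix $\gamma'>\gamma$. Choose $\chi\in C_c^\infty(B_2)$ with $\chi\ge(1-|x|)_+$ and $\|\chi\|_{L^2}<\gamma'$, and $\phi\in C_c^\infty(B_1)$ with $0\le\phi\le\phi(0)=1$. Let $A=(\lambda/\gamma')^{2/(d+2)}$ and $|z|=5A$. The functions
$$f=(A-1)\phi-A\chi\big((\cdot-z)/A\big),\qquad g=A\chi(\cdot/A)-(A-1)\phi(\cdot-z)$$
are separated by $(A-|x|)_+-(A-|x-z|)_+$. By (5), their norms are at most $A^{1+d/2}(\|\chi\|_{L^2}+o(1))\le\lambda$ for large $\lambda$. Hence $\mathcal U_\lambda(s,t)\ge2(A-1)$. Apply (3) and let $\gamma'\downarrow\gamma$. ∎

### B.3 Smoothing an Approximate Solution

This lemma holds for every $r>d/2$.

**Lemma B1.** *Let $f\le F\le G\le g$, where $F,G$ are 2-Lipschitz and $\rho=G-F\le1$. Let $\gamma$ be an envelope. Suppose $u\in H^r$ satisfies $|u-F|\le K\rho$ and*
$$\operatorname{dist}\big(u(x),[f(x),g(x)]\big)\le2^{-J}\gamma_J(x)\quad\text{whenever }J=J(x)<\infty .$$
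*Then some $v$ satisfies $f\le v\le g$, $\operatorname{Lip}v\le C_K$ and $\|v\|_r\le C_K(\|u\|_r+[\gamma])$.*

*Proof.* The functions $\psi_j=\chi_j-\chi_{j+1}\ge0$ form a partition of unity on $\{\rho>0\}$. On the support of $\psi_j$ we have $2^{-j-1}\le\rho\le2^{1-j}$. Where $\psi_j\ne0$ we have $J\in\{j-1,j\}$.

Let $h_j$ be $(F+G)/2$ mollified at radius $2^{-j}/16$. On the support of $\psi_j$,
$$F+2^{-j}/8\le h_j\le G-2^{-j}/8 .$$
For $x$ in this support, $|u(y)-F(x)|\le C_K(2^{-j}+|x-y|)$ for all $y$. Therefore
$$\langle u_j-F(x)\rangle_j(x)+\langle h_j-F(x)\rangle_j(x)\le C_K2^{-j}.\tag{6}$$

Put $\gamma_j'=8(2\gamma_{j-1}+\gamma_j+\alpha_j[u])$ and let $\tau_j$ be its smooth majorant. Where $\psi_j\neq0$, $u_j$ is within $2^{-j}\gamma'_j/8$ of $[f,g]$. The margin of $h_j$ then shows that $v_j=u_j+\tau_j(h_j-u_j)$ lies in $[f,g]$ there. Define
$$v=\sum_j\chi_j(u_j-u_{j-1})+\sum_j\psi_j\tau_j(h_j-u_j).$$
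The norm bound follows from (E1)–(E3) and (6). On $\{\rho=0\}$ we have $v=u=F$. Elsewhere, summation by parts gives $v=\sum_j\psi_jv_j$. So $f\le v\le g$.

By (6), $|v-F|\le C_K\rho$, and $|\nabla v|\le C_K$ on $\{\rho>0\}$. If $|x-y|<\rho(x)/4$, the gradient bound applies along the segment $[x,y]$. Otherwise $\rho(x)+\rho(y)\lesssim|x-y|$, and we compare $v$ with $F$. In both cases $|v(x)-v(y)|\le C_K|x-y|$. ∎

### B.4 An Inequality of Hardy Type

Fix $\Lambda\ge4$. For a map $\xi:\mathbb R^d\to\mathbb R^q$, define
$$\kappa(\xi;x,\ell)=\Big(\min_{|e|=1}\big\{\Lambda\ell\,|\nabla(e\cdot\xi)(x)|-|e\cdot\xi(x)|\big\}\Big)_+,\qquad\kappa_j[\xi](x)=\kappa(\xi_j;x,2^{-j}).$$

**Lemma B2.** *If $q\le\min(d,2)$ and $\sigma<1+q/2$, then $[\kappa[\xi]]_\sigma\le C(d,\sigma,\Lambda)\|\xi\|_\sigma$.*

*Proof.* Let $N\ge2$ be an integer to be chosen, and put
$$E_j=4^{-j}|\nabla^2\xi_j|+|\xi_{j+N}-\xi_j|+2^{-j}|\nabla(\xi_{j+N}-\xi_j)| .$$
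Since $\sigma<2$, the proof of (E2) gives $[E]_\sigma\le C_N\|\xi\|_\sigma$.

Fix $x$, let $\ell=2^{-j}$, and let $a$ be the affine Taylor approximation of $\xi_j$ at $x$. For $|y-x|\le\ell$,
$$\kappa_{j+N}(y)\le\kappa(a;y,2^{-N}\ell)+CE_j^*(x).$$
Suppose the first term on the right is positive. We bound the possible locations of $y$ and the size of this term.

For every unit vector $e$ we have $|e\cdot a(y)|<\Lambda2^{-N}\ell|\nabla(e\cdot a)|$. Taking the left singular vectors of $\nabla a$ places $y$ in $q$ mutually orthogonal slabs of width $2\Lambda2^{-N}\ell$. Such $y$ fill at most a fraction $C2^{-Nq}$ of the ball.

Next let $e$ attain the minimum in $\kappa_j(x)$, and put $\tau=\ell|\nabla(e\cdot a)|$. Then
$$\Lambda2^{-N}\tau>|e\cdot a(y)|\ge(\Lambda-1)\tau-\kappa_j(x).$$
Hence $\Lambda\tau\le2\kappa_j(x)$, and $\kappa(a;y,2^{-N}\ell)\le2^{1-N}\kappa_j(x)$.

Square, average over $y$, and integrate over $x$:
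$$\|\kappa_{j+N}\|_{L^2}^2\le C2^{-N(2+q)}\|\kappa_j\|_{L^2}^2+C\|E_j^*\|_{L^2}^2 ,$$
with $C$ independent of $N$. Choose $N$ so that $C2^{N(2\sigma-2-q)}\le1/2$. The terms with $j<N$ are directly bounded by $C_N\|\xi\|_\sigma^2$. Absorbing in finite partial sums gives $\sum_j4^{j\sigma}\|\kappa_j\|_{L^2}^2\le C\|\xi\|_\sigma^2$.

Finally, $\kappa_j^*\le\kappa_j'+CE_j^*$, where $\kappa'$ is defined with $\Lambda+1$ in place of $\Lambda$. Applying the preceding bound to $\kappa'$ finishes the proof. ∎

### B.5 The Local Problem

In B.5 and B.6, let $R=\Lambda=2000d$. We also fix $n$ and a list $\Xi(f,g)$ of maps.

- If $d\ge2$, then $n=3$, and $\Xi(f,g)$ consists of all pairs among the $2d$ first partial derivatives of $f$ and $g$.
- If $d=1$, then $n=5$, and $\Xi(f,g)$ consists of the two scalar functions $f'''$ and $g'''$.

**Lemma B3.** *Let $f\le h\le g$, with $h$ 1-Lipschitz and $h(0)=0$. Suppose $f\ge-6$ somewhere in $B_6$ and $g\le6$ somewhere in $B_6$. Let $\bar f,\bar g$ be smooth, with*
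$$|f-\bar f|,\ |g-\bar g|,\ |\nabla^n\bar f|,\ |\nabla^n\bar g|\le1\text{ on }B_R,\qquad\kappa(\,\cdot\,;0,1)\le1\text{ on }\Xi(\bar f,\bar g).$$
*Then there are smooth $p,\theta$, with $C^n(B_3)$ norms at most $C$, such that*
$$m=p+\theta(f-\bar f)+(1-\theta)(g-\bar g)$$
*has the following property. Let $x\in B_1$ and $\epsilon\ge0$, and suppose that both $w=f-\bar f$ and $w=g-\bar g$ satisfy*
$$|w(y)-w(x)|\le2|x-y|+\epsilon\qquad(y\in B_{13}).\tag{7}$$
*Then*
$$f(y)-C(|x-y|+\epsilon)\le m(x)\le g(y)+C(|x-y|+\epsilon)\qquad(y\in B_3).\tag{8}$$

*Proof.* Call a function *tame* if its $C^n(B_R)$ norm is at most a constant depending only on $d$.

**Step 1: one ridge and one valley.** We show that
$$\bar f=\bar a-M\xi^2,\qquad\bar g=\bar b+M'\eta^2 .\tag{9}$$
Here $\bar a,\bar b$ are tame, and $\xi,\eta$ are affine with unit gradients and $|\xi(0)|,|\eta(0)|\le7$. For $d\ge2$, $M$ and $M'$ are positive constants. For $d=1$, each is a polynomial of degree at most two that is positive on $B_3$ and varies there by a factor at most two.

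By symmetry it suffices to treat $\bar f$. Let $P$ be its Taylor polynomial of degree $n-1$ at 0. Then $\bar f-P$ is tame, $P\le C$ on $B_R$, and $P(y_0)\ge-C$ for some $y_0\in B_6$. If $P$ turns out to be tame, we take $M=1$ and $\xi=x_1$.

*The case $d\ge2$.* In suitable orthonormal coordinates,
$$P(y_0+\tau)-P(y_0)=\sum_i(c_i\tau_i-\mu_i\tau_i^2).$$
Each summand is at most a constant $C_1$ on $[-1,1]$, so $|c_i|\le\mu_i+C_1$. If $\mu_i\le C_1$, the summand is tame. Otherwise its vertex lies in $[-1,1]$, with value in $[0,C_1]$. Thus $\bar f+A$ is tame, where $A=\sum\mu_i\xi_i^2$ runs over the latter indices. The $\xi_i$ are affine, with orthonormal gradients and $|\xi_i(0)|\le7$.

For $i\neq k$, the hypothesis on $\kappa$ gives a unit vector $e$ such that $\zeta=e\cdot(\partial_iA,\partial_kA)$ satisfies
$$\Lambda|\nabla\zeta|\le|\zeta(0)|+C.\tag{10}$$
Since $\nabla A$ vanishes at a point of $B_{7\sqrt d}$, also $|\zeta(0)|\le7\sqrt d\,|\nabla\zeta|$. Hence $|\nabla\zeta|\le C$. So any two rows of $\nabla^2A$ have least singular value at most $C$.

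Order the coefficients as $\mu_1\ge\mu_2\ge\cdots$. Every $2\times2$ minor of $\nabla^2A$ is then at most $C\mu_1$, while the principal ones sum to at least $4\mu_1\mu_2$. Thus $\mu_2\le C$, which gives (9).

*The case $d=1$.* Write
$$P(y_0+\tau)-P(y_0)=c_1\tau-\mu\tau^2+c_3\tau^3+c_4\tau^4,$$
and let $N=1000$. The hypothesis on $\kappa$ gives $24\Lambda|c_4|\le6|c_3|+144|c_4|+1$, so $|c_4|\le|c_3|/(4N)+1$. The upper bound on $P$ at $y_0\pm\tau$ gives
$$|c_1+c_3\tau^2|\le C+\mu\tau+|c_4|\tau^3\qquad(\tau=1,N).$$
Therefore $(N^2-1)|c_3|\le C+(N+1)\mu+(N^3+1)|c_4|$, and so $|c_3|\le C+2\mu/(N-1)$.

Either $P$ is tame, or $\mu$ is so large that $|c_3|\le\mu/400$, $|c_4|\le10^{-6}\mu$ and $|c_1|\le1.1\mu$. In the latter case $-P''\in[1.8\mu,2.2\mu]$ within distance 10 of $y_0$. So $P$ has a critical point $x_0$ with $|x_0-y_0|\le1$ and $P(y_0)\le P(x_0)\le C$. Take $\xi=x-x_0$ and $M=(P(x_0)-P)/\xi^2$, which lies in $[0.9\mu,1.1\mu]$ on $B_3$.

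**Step 2: a dichotomy.** Let $L-3$ be a constant that bounds the Lipschitz constants of $\bar a,\bar b$ on $B_R$. Let $M_0=\min_{B_3}\min(M,M')$ and $\delta=\xi-\eta$. We claim that, after changing the signs of $\xi,\eta$ if necessary,
$$\text{either }M_0\delta\text{ is tame, or }M_0\delta\ge9L\text{ on }B_3.\tag{11}$$
For $d=1$ this is clear, because $\delta$ is constant.

For $d\ge2$, choose $i,k$ with $|\partial_i\xi|,|\partial_k\eta|\ge d^{-1/2}$. The hypothesis on $(\partial_i\bar f,\partial_k\bar g)$ gives $\zeta=t_1\xi-t_2\eta$ satisfying (10). After sign changes, $t_1,t_2\ge0$ and $t=\max(t_1,t_2)\gtrsim M_0$. We have $|t_1-t_2|\le|\nabla\zeta|$ and
$$t\delta-\zeta=(t-t_1)\xi-(t-t_2)\eta .$$
Hence $t|\nabla\delta|\le2|\nabla\zeta|$ and $t|\delta(0)|\ge(\Lambda-7)|\nabla\zeta|-C$. It follows that $6|\nabla\delta|\le|\delta(0)|+C_2/M_0$.

If $M_0|\delta(0)|\le18L+C_2$, then $M_0\delta$ is tame. Otherwise $M_0|\delta|\ge9L$ on $B_3$, and we change both signs if $\delta<0$.

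**Step 3: the local solution.** For any $p,\theta$ bounded in $C^n(B_3)$, (7) gives $|m(y)-m(x)|\le C(|x-y|+\epsilon)$. So it suffices to prove (8) with $m(y)$ in place of $m(x)$.

In the first case of (11), take $\theta=M'/(M+M')$ and
$$p=\theta\bar f+(1-\theta)\bar g=\theta\bar a+(1-\theta)\bar b-\frac{MM'}{M+M'}\,\delta\,(\xi+\eta).$$
The fraction has $C^n(B_3)$ norm $\lesssim M_0$, so $p$ is bounded as required. Moreover $m=\theta f+(1-\theta)g$ lies in $[f,g]$.

In the second case, take $\theta=1$ and $p=\bar a-2L(\xi+\eta)$. Put $a=f+M\xi^2$ and $b=g-M'\eta^2$, so that $m=a-2L(\xi+\eta)$. On $B_3$,
$$m-f=M\xi^2-4L\xi+2L\delta\ge2L\delta-4L^2/M\ge0.$$

Let $y_1,y_2\in B_{13}$ be the projections of $y\in B_3$ onto $\{\xi=0\}$ and $\{\eta=0\}$. Separation gives
$$a(y_1)-b(y_2)=f(y_1)-g(y_2)\le|\xi(y)|+|\eta(y)| .$$
Both $a$ and $b$ satisfy (7) with $L-1$ in place of 2. Thus $a(y)-b(y)\le L(|\xi(y)|+|\eta(y)|)+E$, where $E=C(|x-y|+\epsilon)$. Since $|\xi|\le|\eta|+\delta$, we obtain at $y$
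$$g-m\ge M'\eta^2-6L|\eta|+L\delta-E\ge L\delta-9L^2/M'-E\ge-E.\qquad∎$$

### B.6 Proof of Theorem 4.8

**Step 1: normalization.** It suffices to treat the case $|f|,|g|\le1/2$. Indeed, apply that case to $f^\ell,g^\ell$ for small $\ell$ and undo the dilation. By (5), this gives $f\le v\le g$, $\operatorname{Lip}v\le C$ and $|v|_r\lesssim|f|_r+|g|_r$. The bound $|v|\le|f|+|g|$ controls the $L^2$ norm.

Let $h$ be a separating function, and put
$$F(x)=\sup_y\{f(y)-2|x-y|\},\qquad G(x)=\inf_y\{g(y)+2|x-y|\},\qquad\rho=G-F.$$
Then $f\le F\le h\le G\le g$ and $\rho\le1$. If $y$ attains $F(x)$, then $F(x)\le h(x)-|x-y|$, and similarly for $G$. So for every $x$ there are $y,y'$ within distance $\rho(x)$ of $x$ with
$$f(y)\ge h(x)-\rho(x),\qquad g(y')\le h(x)+\rho(x).\tag{12}$$

Let $K_j=\sum_{\xi\in\Xi(f,g)}\kappa_j[\xi]$ if $d\ge2$, and let $K_j$ be $4^{-j}$ times this sum if $d=1$. Define
$$\beta_j(x)=\sup_{|y-x|\le R2^{-j}}\big(\alpha_j[f]+\alpha_j[g]+K_j\big)(y).$$
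Apply Lemma B2 with $(q,\sigma)=(2,r-1)$ if $d\ge2$, and with $(q,\sigma)=(1,r-3)$ if $d=1$. In both cases its hypothesis is exactly $r<r_d$. Together with (E2), it gives
$$[\beta]\lesssim\|f\|_r+\|g\|_r.\tag{13}$$

**Step 2: local models.** For $i\ge0$, take a smooth partition of unity $(\vartheta_Q)$ subordinate to the open balls $Q$ of radius $2^{-i}$ centered on $2^{-i}d^{-1/2}\mathbb Z^d$, with $\langle\vartheta_Q\rangle_i\lesssim1$. Keep the balls that meet $\{\rho\le2^{1-i}\}$. Their centers $z$ satisfy $\rho(z)\le6\cdot2^{-i}$. Call such a ball *good* if $\beta_i(z)\le1$, and *bad* otherwise.

On a good ball, rescale by $w\mapsto2^i(w(z+2^{-i}\cdot)-h(z))$. By (12), Lemma B3 applies, with $\bar f,\bar g$ the rescalings of $f_i,g_i$. Scaling back gives $p_Q,\theta_Q$ with $\langle p_Q-h(z)\rangle_i\lesssim2^{-i}$ and $\langle\theta_Q\rangle_i\lesssim1$ on $Q$. For $i\le j\le\infty$, set
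$$m_{i,j}=\sum_{Q\text{ good}}\vartheta_Q\big[p_Q+\theta_Q(f_j-f_i)+(1-\theta_Q)(g_j-g_i)\big]+\sum_{Q\text{ bad}}\vartheta_Q\,h(z).$$
Also set $m_{-1,j}=f_j$.

Let $b_j$ be $\chi_j$ times a smooth majorant of $\beta_j^*+\beta_{j-1}^*$, and put $S_{i,j}=\sum_{i<k\le j}b_k$. A model built at level $i$ remains usable while $S_{i,j}<1$, in the following sense.

**Claim.** *Let $j\ge0$. Suppose that either*

- *(a) $i=j$ and $\rho(x)\le2^{1-j}$, or*
- *(b) $-1\le i<j$, $\rho(x)\le2^{-j}$ and $S_{i,j}(x)<1$.*

*Then, at the point $x$,*
$$\langle m_{i,j}-h(x)\rangle_j+|m_{i,\infty}-h|\lesssim2^{-j},\qquad\operatorname{dist}(m_{i,\infty},[f,g])\lesssim2^{-j}\beta_j^* .\tag{14}$$

*Proof of the claim.* In case (a), the first bound follows from the definitions, since $|f-f_j|,|g-g_j|\le2^{-j}$ on good balls. It implies the second bound if $\beta_j^*(x)\ge1$.

In all remaining cases $\sum_{i\le k\le j}\beta_k^*(x)<1$. In particular, every ball of level $i$ containing $x$ is good. Let $w=f-f_i$ or $w=g-g_i$, and let $|y-x|\le R2^{-\max(i,0)}$. Take the largest $l\le j$ with $|y-x|\le R2^{-l}$. Splitting $w$ at level $l$ gives
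$$|w(y)-w(x)|\le\sum_{i<k\le l}\beta_k(x)|x-y|+2^{1-l}\beta_l(x)\le2|x-y|+2^{1-j}\beta_j(x).\tag{15}$$
Here we used $2^{1-l}\le|x-y|$ when $l<j$.

For $i\ge0$, this is the rescaled hypothesis (7). Conclusion (8) with $y=x$ gives the distance bound in (14). With the points from (12), it gives $|m_{i,\infty}-h|\lesssim2^{-j}$. For $i=-1$ the model is $f$, and the same two bounds follow from (12) and (15).

Finally, at $x$ we have $|m_{i,\infty}-m_{i,j}|\lesssim2^{-j}$, $|f_j-f_i|\le2^{-i}$, and $|\nabla^k(f_j-f_i)|\le2^{j(k-1)}$ for $1\le k\le n$. The same holds for $g$. Since $\sum_Q\vartheta_Q=1$ near $x$, the Leibniz rule gives the rest of (14). ∎

**Step 3: averaging over levels.** Fix a smooth non-decreasing $H$ with $H(0)=0$ and $H=1$ on $[1,\infty)$. Define
$$\nu_{-1,j}=1-H(S_{-1,j}),\qquad\nu_{i,j}=H(S_{i-1,j})-H(S_{i,j})\quad(0\le i\le j).$$
These weights are non-negative and sum to one. Each $\nu_{i,j}$ vanishes to infinite order where $S_{i,j}\ge1$. They also satisfy
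$$\sum_i\langle\nu_{i,j}\rangle_j\lesssim1,\qquad\langle\nu_{j,j}\rangle_j+\sum_{i<j}\langle\nu_{i,j}-\nu_{i,j-1}\rangle_j\lesssim\langle b_j\rangle_j .\tag{16}$$

To check this, write for $0\le i<j$
$$\nu_{i,j}=b_i\int_0^1H'(S_{i,j}+\tau b_i)\,d\tau,\qquad\nu_{i,j}-\nu_{i,j-1}=b_ib_j\int_0^1\!\!\int_0^1H''(S_{i,j-1}+\tau b_i+\tau'b_j)\,d\tau\,d\tau' .$$
Derivatives of order $k\ge1$ of the arguments are $O(2^{jk})$, so both integrals have bounded $\langle\cdot\rangle_j$. Both vanish to infinite order where $S_{i,j-1}\ge1$. Also $\langle b_i\rangle_j\lesssim b_i+2^{i-j}$, and the $b_i$ with $S_{i,j-1}<1$ sum to at most 2. The terms $i=-1$ and $i=j$ are immediate. This proves (16).

Set $u^{(j)}=\sum_{i=-1}^j\nu_{i,j}m_{i,j}$, so that $u^{(-1)}=0$. For any constant $c$,
$$\begin{aligned}u^{(j)}-u^{(j-1)}={}&\sum_{i<j}(\nu_{i,j}-\nu_{i,j-1})(m_{i,j-1}-c)+\nu_{j,j}(m_{j,j}-c)\\&+\sum_{i<j}\nu_{i,j}(m_{i,j}-m_{i,j-1}).\end{aligned}$$
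To estimate this at $x$, take $c=h(x)$.

The first line vanishes near $x$ unless $\rho(x)\le2^{1-j}$, and in its sum only indices with $S_{i,j-1}(x)<1$ contribute. So the claim applies to every model that occurs there. The one exception is $m_{-1,-1}=0$, for which we use $|h|\le1$. In the second line, $\langle m_{i,j}-m_{i,j-1}\rangle_j\lesssim2^{-j}\beta_j$. By (16),
$$2^j\langle u^{(j)}-u^{(j-1)}\rangle_j\lesssim\langle b_j\rangle_j+\beta_j .$$
By (E1), (E3) and (13), $u^{(j)}$ converges in $H^r$ to some $u$ with $\|u\|_r\lesssim\|f\|_r+\|g\|_r$.

**Step 4: conclusion.** If $\rho(x)=0$, the claim gives $|u^{(j)}(x)-h(x)|\lesssim2^{-j}$, so $u(x)=h(x)$.

Otherwise let $J=J(x)$. Then $b_k(x)=0$ for $k\ge J+2$, and
$$u(x)=\sum_{i\le J+1}\nu_{i,J+1}(x)\,m_{i,\infty}(x).$$
Consider the terms of non-zero weight. Apply case (b) of the claim with $j=J$ when $i<J$, and case (a) when $i\in\{J,J+1\}$. We get $|u-F|\lesssim\rho$ and
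$$\operatorname{dist}(u,[f,g])\lesssim2^{-J}(\beta_J^*+\beta_{J+1}^*).$$
Lemma B1 now produces $v$. ∎

### B.7 Proof of Theorem 4.3, Parts 2 and 3

**Step 1: two upper bounds.** For every $r>d/2$,
$$\mathcal Z_\lambda(s,t)\lesssim\sup\Big\{\int v\,d(s-t):\ v\in H^r,\ \operatorname{Lip}v\le1,\ |v|_r\le\lambda\Big\}.\tag{17}$$
Indeed, take $u$ in (4). Dilate until $G_u-F_u\le1$ and $\|u\|_r\le2|u|_r$. Apply Lemma B1 with $f=F=F_u$, $g=G=G_u$ and $\gamma=0$, and dilate back.

Next, let $v\in H^r(\mathbb R^q)$ be 1-Lipschitz. Split it as $v_{\rm lo}+v_{\rm hi}$, with $v_{\rm lo}=\Omega^q\varphi(\Omega\cdot)*v$ and $\Omega>0$. Differentiating the convolution, and using Cauchy–Schwarz in frequency, gives
$$\|\nabla^kv_{\rm lo}\|_\infty\le C_k\Omega^{k-1}\ \ (k\ge1),\qquad\|\nabla^kv_{\rm hi}\|_\infty\le C_k|v|_r\,\Omega^{k+q/2-r}\ \ (k<r-q/2).\tag{18}$$

**Step 2: examples in dimension $q=\min(d,2)$.** Assume $r\ge r_d$ and fix $\eta\in(0,1)$. We construct finitely supported $s,t$ of equal mass on $\mathbb R^q$, and $f\le h\le g$ in $C_c^\infty(\mathbb R^q)$, such that
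$$\|h\|_{C^1}\lesssim1,\qquad|f|_r,|g|_r\le\eta,\qquad\int f\,ds-\int g\,dt\ge1,\qquad\int v\,d(s-t)\le2\operatorname*{osc}_{B_3}\partial_1v\tag{19}$$
for all $v\in C^1$.

For $q=1$, take $s=\delta_0+3\delta_2$ and $t=3\delta_1+\delta_3$. Fix $h\in C_c^\infty$ equal to 1 near $\{0,2\}$ and to $-1$ near $\{1,3\}$. For large $M$, it lies between
$$f^0=1-Mx^2(x-2)^2\qquad\text{and}\qquad g^0=-1+M(x-1)^2(x-3)^2 .$$

For $q=2$ and $0<\epsilon<1$, take
$$s=\epsilon^{-1}\big(\delta_{(0,1)}+\delta_{(0,-1)}\big),\qquad t=\epsilon^{-1}\big(\delta_{(\epsilon,1)}+\delta_{(-\epsilon,-1)}\big).$$
Fix $\chi\in C_c^\infty$ with $|\chi|\le1$ and $\chi(0,\pm1)=\pm1$. Completing squares shows that $h=(\epsilon x_2-x_1)\chi$ lies between
$$f^0=-x_1^2/\epsilon+\epsilon\big(x_2\chi-\chi^2/4\big)\qquad\text{and}\qquad g^0=(x_1-\epsilon x_2)^2/\epsilon+\epsilon\chi^2/4 .$$
Here $\int f^0ds=3/2$ and $\int g^0dt\le1/2$. Choose $\epsilon$ so that the terms containing $\chi$ have seminorm at most $\eta/2$.

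In both cases, the last inequality of (19) follows from the mean value theorem. It remains to cut off the polynomials. Fix $\zeta\in C_c^\infty$ with values in $[0,1]$ and $\zeta=1$ on $B_1$, and let
$$\zeta_I=\frac1I\sum_{i=I+1}^{2I}\zeta(\cdot/2^i).$$
For a monomial $P$ of degree $k$ we have $|P\zeta(\cdot/2^i)|_r=2^{i(k+q/2-r)}|P\zeta|_r$. All our monomials have $k\le r-q/2$, because $r\ge r_d$.

If $k<r-q/2$, then $|P\zeta_I|_r\to0$. If $k=r-q/2$, the summands are dilates of one function with equal seminorms. By Plancherel's theorem, their inner products tend to zero as $|i-i'|\to\infty$, so again $|P\zeta_I|_r\to0$. Thus $f=f^0\zeta_I$ and $g=g^0\zeta_I$ satisfy (19) for large $I$.

**Step 3: transfer to $\mathbb R^d$.** If $d>q$, multiply $f,h,g$ by $\psi(x''/N)$. Here $x''\in\mathbb R^{d-q}$, $N\ge1$, and $\psi\in C_c^\infty$ takes values in $[0,1]$ and equals 1 on the unit ball. Take the products of $s,t$ with the uniform distribution on $\{|x''|\le N\}$.

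In all dimensions, now dilate the functions by $\ell$, push the measures forward by $x\mapsto\ell x$, and set
$$\lambda=\eta\,\ell^{1+d/2-r}N^{(d-q)/2}.\tag{20}$$
By (5) and dominated convergence, the new $f,g$ have norm $\lesssim\lambda$ for all sufficiently small $\ell$ and sufficiently large $N$. The new $h$ has Lipschitz constant $\lesssim1$. So (1) gives $\mathcal U_\lambda(s,t)\gtrsim\ell$.

Let $v=w^\ell$ be admissible in (17), so that $|w|_r\le\eta N^{(d-q)/2}$. The average $\bar w$ of $w$ over $|x''|\le N$ is a 1-Lipschitz function on $\mathbb R^q$. By Cauchy–Schwarz, $|\bar w|_r\lesssim\eta$. Using (18) with $\Omega=\eta^{1/(r-q/2)}$ gives $\operatorname{osc}_{B_3}\partial_1\bar w\lesssim\Omega$. Hence $\mathcal Z_\lambda(s,t)\lesssim\ell\Omega$, and by (3),
$$T(\lambda)\gtrsim\eta^{-1/(r-q/2)}.$$
Letting $\eta\to0$ proves part 2.

If $3\le r<1+d/2$, then $d\ge5$ and both exponents in (20) are positive. For any prescribed $\lambda$ and $\eta$, we can therefore solve (20) with $\ell$ arbitrarily small and $N$ arbitrarily large. This proves part 3. ∎

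### B.8 Proof of Theorem 4.5

The unit ball of the Gaussian RKHS consists of 1-Lipschitz functions, because $2-2e^{-\tau^2/2}\le\tau^2$. For $\lambda\ge1$, therefore, $\mathcal U_\lambda\le\lambda\,\mathrm{MMD}\le\lambda\mathcal V_\lambda$.

For the lower bound, fix an odd $m\ge3$ and put $\ell=\lambda^{-1/m}$. With $0\le i\le m$, let
$$s=\sum_{i\text{ even}}\binom mi\delta_{i\ell e_1},\qquad t=\sum_{i\text{ odd}}\binom mi\delta_{i\ell e_1}.$$
For large $M=M(m)$ and all real $\tau$,
$$1-M\prod_{i\text{ even}}(\tau-i)^2\le\cos\pi\tau\le-1+M\prod_{i\text{ odd}}(\tau-i)^2 .$$
Substitute $\tau=x_1/\ell$ and multiply by $\ell e^{-|x|^2/2}$ to obtain $f\le h\le g$, with $\operatorname{Lip}h\le\pi+1$. Polynomial multiples of $e^{-|x|^2/2}$ belong to $\mathcal H$, and our polynomials have degree $m+1$. So $\|f\|_{\mathcal H},\|g\|_{\mathcal H}\le C_m\ell^{-m}=C_m\lambda$. By (1), $\mathcal U_\lambda(s,t)\ge c_m\ell$.

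The Gaussian RKHS embeds continuously in every $H^r$, so (17) holds for it with any $r>m+d/2$. The integral $\int v\,d(s-t)$ is an $m$-th finite difference and is at most $\ell^m\|\partial_1^mv\|_\infty$. Apply (18) with $q=d$ and $\Omega=\lambda^{1/(r-d/2-1)}$. This gives $\mathcal Z_\lambda(s,t)\le C_{m,r}\,\ell^m\Omega^{m-1}$, and (3) yields
$$T(\lambda)\ge c_{m,r}\,\lambda^{1-\frac1m-\frac{m-1}{r-d/2-1}}.$$
Choosing first $m$ and then $r$ large completes the proof. ∎
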